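\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\trunc}{\operatorname{trunc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Contextual Bandits with\\ Composite Anonymous Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of contextual bandits with composite anonymous delayed feedback. The learner has $K$ arms and competes with $N$ policies. Each loss is spread over $d$ consecutive rounds, and only the total arriving in each round is observed. Existing algorithms for this feedback must treat policies as arms, which makes their regret polynomial in $N$. We obtain regret logarithmic in $N$, together with lower bounds that match up to constant factors for large policy classes. With oblivious delay the rate is $d\sqrt{KT\log N}$. With non-oblivious delay two new exponents appear: the rate is $(dK)^{1/2}T^{3/4}(\log N)^{1/4}$ for i.i.d.\ contexts and losses, and $d^{2/3}K^{1/2}T^{5/6}(\log N)^{1/6}$ for adversarial losses. The last rate extends to policy regret against losses of constant memory $m$, with $K^{m+1}$ in place of $K$. In particular, an adversary who can only postpone part of each loss by one round rules out $\sqrt{T}\,\mathrm{polylog}(N)$ regret even in two-armed stochastic problems. For adversarial losses and non-oblivious delay we also find the minimax regret for every $N$, up to logarithmic factors.
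\end{abstract}

\section{Introduction}

The contextual bandit problem is a repeated game between a learner and an adversary. In round $t$ the learner sees a context $x_t$, picks an arm $a_t\in[K]$ and pays a loss $l_t(a_t)$. It is compared with a class $\Pi$ of $N$ policies, each of which maps contexts to arms, through the regret
\[
\max_{\pi\in\Pi}\ \E\left[\sum_{t=1}^T l_t(a_t)-\sum_{t=1}^T l_t(\pi(x_t))\right].
\]
If each incurred loss is shown to the learner, EXP4 has regret $\mathcal O(\sqrt{KT\log N})$ \cite{ACFS02}. The logarithmic dependence on $N$ is what makes it possible to learn personalized decisions.

This guarantee relies on knowing which decision caused which loss. An advertiser often lacks that knowledge. It chooses an ad for each visitor, the effect of the ad unfolds over time, and the sales report adds up the effects of many recent ads.

Pike-Burke et al.\ \cite{PASG18} introduced delayed, aggregated anonymous feedback for stochastic bandits and showed that it costs only an additive term; see also \cite{GA19}. Cesa-Bianchi, Gentile and Mansour \cite{CGM18} formulated the adversarial model in which each loss is split over $d$ rounds. When the split is fixed in advance, the minimax regret is $\tilde\Theta(\sqrt{dKT})$ \cite{CGM18,CCCGM22}. Wang, Wang and Huang \cite{WWH21} let the split react to the learner and obtained regret $\tilde{\mathcal O}(T^{2/3})$. Wan, Sun and Zhang \cite{WSZ22}, whose paper is our starting point, proved that this exponent is optimal. They also showed that a mini-batch wrapper attains it for policy regret against bounded memory losses.

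All these results compare the learner with a fixed arm. They apply to policies only if each policy is declared to be an arm, which costs a power of $N$. A wrapper around EXP4 does not repair this. A policy plays many different arms during a batch, and the batch total does not tell EXP4 what any of them lost. So the question behind the motivating applications has remained unanswered: \emph{can a large class of policies be learned from anonymous feedback, and at what price?}

\paragraph{Contribution.}
We show that it can, and we determine the price in each of the three regimes studied in this literature.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
Losses & Delay & Rate in $T$ without contexts & Rate with $N$ policies (this paper)\\
\hline
adversarial & oblivious & $T^{1/2}$ & $d\,K^{1/2}\,T^{1/2}(\log N)^{1/2}$\\
stochastic & non-oblivious & $T^{1/2}$ & $d^{1/2}K^{1/2}\,T^{3/4}(\log N)^{1/4}$\\
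adversarial & non-oblivious & $T^{2/3}$ & $d^{2/3}K^{1/2}\,T^{5/6}(\log N)^{1/6}$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for every policy class. They are tight up to constant factors when $N\ge T^2$ and the rate is at most $T/\log^3T$ (Theorem~\ref{thm:main}). The last row extends to the bounded memory model of \cite{WSZ22}, with $K^{m+1}$ in place of $K$. To our knowledge, these are the first regret bounds logarithmic in $N$ for composite anonymous feedback.

We also prove a lower bound for each individual class, in terms of the number of uncorrelated policies it contains (Theorem~\ref{thm:class}). For two arms and constant delay, it gives the minimax regret under non-oblivious delay for all $N$ polynomial in $T$:
\[
\tilde\Theta\big(\min\{\sqrt{NT},\ T^{3/4}\}\big)\ \text{ (stochastic)},\qquad
\tilde\Theta\big(\min\{N^{1/3}T^{2/3},\ T^{5/6}\}\big)\ \text{ (adversarial)}.
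\]
Thus, up to $N\approx\sqrt T$, the learner gains essentially nothing from the fact that its $N$ policies share just two arms.

The lower bounds come from a cancellation. Until the learner finds the best policy, it agrees with that policy only by chance. The resulting changes in loss add up like a random walk, so a small backlog of undelivered loss can absorb them for a long time. We construct an adversary who exploits this without ever exceeding the allowed delay. A random coding argument then shows that knowing the policy class does not help the learner.

\paragraph{More Related Work.}
If delayed losses arrive with their labels, contextual bandits keep $\sqrt T$ regret \cite{DHK11,LECM25}. Hence the new exponents are caused by anonymity. Composite, partially anonymous rewards in tabular Markov decision processes are studied in \cite{MA23}. Policy regret and its mini-batch analysis are due to \cite{ADT12}. The $T^{2/3}$ lower bound for switching costs is due to \cite{DDKP14}, and its logarithmic factor was recently settled in \cite{Gan26}.

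Several of our ingredients have earlier sources. Our estimator is a likelihood ratio estimator \cite{Wil92}. Its form with two indicators follows work on shortest paths and episodic problems with aggregate feedback \cite{MFJRF25,IJLMT25}, and related estimators are used in learning from label proportions \cite{BCDGM23}. In those problems the learner knows which decisions enter each total. Our variance bonus is in the spirit of \cite{ACFS02,BLLRS11}, and the square root amplification of feedback error parallels misspecified linear bandits \cite{LSW20}. Hiding a gap in a backlog is the idea of \cite{WSZ22}; a battery plays a similar role in smart meter privacy \cite{LKM18}. Noise on dyadic scales comes from \cite{DDKP14}. Lemma~\ref{lem:cover} adapts soft covering \cite{Wyn75,GCP16} to an interactive learner, and Theorem~\ref{thm:class} uses the orthogonality argument for statistical queries \cite{BFJKMR94}.

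\section{Model Setting}

There are $T$ rounds, $K\ge2$ arms, and a known class $\Pi$ of $N\ge2$ maps from a context set to $[K]$. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log T$. We write $\trunc_b$ for projection onto $[-b,b]$, and $\ip qf=\sum_\pi q(\pi)f(\pi)$.

\begin{example}[expert advice]\label{ex:experts}
The contexts are vectors $x\in[K]^N$, and $\pi_i(x)=x(i)$.
\end{example}

\begin{example}[$K$-armed bandit]
The class consists of the $K$ constant policies. This is the $K$-armed problem of \cite{WSZ22}.
\end{example}

\paragraph{Adversary setting.}
In round $t$ the learner sees $x_t$, plays $a_t$ and incurs $l_t(a_{t-m},\dots,a_t)\in[0,1]$. Here $m\ge0$ is the memory, and arms with nonpositive time index equal $1$. We put
\[M=K^{m+1}.\]
In the \emph{adversarial} case, the contexts and loss functions are arbitrary and are fixed before the game. In the \emph{stochastic} case, $m=0$ and the pairs $(x_t,l_t)$ are i.i.d.\ from an unknown distribution.

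\paragraph{Delay setting.}
Fix $d\ge2$. The loss incurred in round $t$ is split into nonnegative parts $l_t^{(0)},\dots,l_t^{(d-1)}$, and the learner observes only
\[l_t^o=\sum_{s=0}^{d-1}l_{t-s}^{(s)},\]
where parts with nonpositive time index are zero. A \emph{non-oblivious} delay adversary chooses the split of round $t$ in that round, knowing the instance and the history up to and including $a_t$. The delay is \emph{oblivious} if each $l_t^{(s)}$ is a function of $a_t$ fixed before the game. In either case, over any interval of rounds,
\begin{equation}\label{eq:boundary}
|\text{total feedback}-\text{total incurred loss}|\le d-1,
\end{equation}
because the loss entering the interval and the loss leaving it both lie in $[0,d-1]$.

\paragraph{Policy regret and minimax regret.}
We measure performance by
\[
R_T=\max_{\pi\in\Pi}\ \E\left[\sum_{t=1}^T l_t(a_{t-m},\dots,a_t)-\sum_{t=1}^T l_t\big(\pi(x_{t-m}),\dots,\pi(x_t)\big)\right].
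\]
For $m=0$ this is the usual regret. The minimax regret $R_T^*$ is the supremum, over classes of size $N$, of the smallest worst-case $R_T$ of any learner. The three regimes and their rates $\R$ are:
\begin{itemize}
\item[(O)] adversarial losses with $m=0$ and oblivious delay, $\ \R=d\sqrt{KT\log N}$;
\item[(S)] stochastic losses and non-oblivious delay, $\ \R=(dK)^{1/2}T^{3/4}(\log N)^{1/4}$;
\item[(A)] adversarial losses with memory $m$ and non-oblivious delay, $\ \R=d^{2/3}M^{1/2}T^{5/6}(\log N)^{1/6}$.
\end{itemize}
In all lower bounds we assume that $M\le T$, that $d\le T$, and that $T$ exceeds an absolute constant.

\begin{theorem}\label{thm:main}
In each of the three regimes, if $N\ge T^2$, then
\[\frac{c}{m+1}\min\left\{\R,\ \frac{T}{\log^3T}\right\}\ \le\ R_T^*\ \le\ C\,\R.\]
\end{theorem}

The two inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper}, respectively.

\section{Upper Bound}

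Our learner divides time into batches of $\tau$ rounds and uses only the total feedback of a batch, which is reliable by \eqref{eq:boundary}. It keeps a distribution $q$ over policies fixed during the batch, but randomizes afresh in every round. It then evaluates each policy by correlating the batch total with a score that measures how often it happened to follow that policy.

The exponents can be anticipated as follows. The score has size about $\sqrt{\tau M}$, so the error in \eqref{eq:boundary} produces a total bias of about $dT\sqrt{M/\tau}$. The batch total fluctuates by up to $\tau$, which costs $\tau\sqrt{MT\log N}$. Balancing the two gives $T^{5/6}$. For stochastic losses the fluctuation is only $\sqrt\tau$, and the balance gives $T^{3/4}$.

Number the rounds of a batch $1,\dots,\tau$. Identify a policy $\pi$ with the sequence $\pi_t=\pi(x_t)$ for $t\ge1$. For $t\le0$, let $\pi_t$ be the arm that the learner actually played before the batch. For a sequence $b$ of arms, put
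\[u_t(b)=(b_{t-m},\dots,b_t),\qquad v_t(b)=(b_{t-m},\dots,b_{t-1}).\]
Let $p_t(\pi)$ and $p_t^-(\pi)$ be the $q$-probabilities of the sets $\{\pi':u_t(\pi')=u_t(\pi)\}$ and $\{\pi':v_t(\pi')=v_t(\pi)\}$. Given the played sequence $a$ and a learning rate $\eta$, define
\begin{gather*}
h_t(\pi)=\frac{\ind[u_t(a)=u_t(\pi)]}{p_t(\pi)}-\frac{\ind[v_t(a)=v_t(\pi)]}{p_t^-(\pi)},\\
H(\pi)=\sum_{t=1}^\tau\ind[p_t(\pi)\ge\eta\tau]\,h_t(\pi),\qquad
V(\pi)=\sum_{t=1}^\tau\frac1{\max\{p_t(\pi),\eta\tau\}}.
\end{gather*}
When $m=0$, the tuple $v_t$ is empty and the second term of $h_t$ equals $1$.

\begin{algorithm}[ht]
\caption{Batched score weighting}\label{alg}
\begin{algorithmic}[1]
\Require policy class $\Pi$, batch size $\tau$, scale $Q$, horizon $T$
\State $\eta\gets\sqrt{\log N/(QMT)}$ and $q\gets$ the uniform distribution on $\Pi$
\For{each batch}
  \For{$t=1,\dots,\tau$}
    \State observe $x_t$, draw $\pi$ from $q$ conditioned on $v_t(\pi)=v_t(a)$, and play $a_t=\pi(x_t)$
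  \EndFor
  \State $Y\gets$ the total feedback observed in the batch
  \State $g(\pi)\gets\trunc_1\big(\eta H(\pi)Y\big)-3\eta^2QV(\pi)$ for all $\pi$
  \State multiply each $q(\pi)$ by $e^{-g(\pi)}$ and normalize
\EndFor
\end{algorithmic}
\end{algorithm}

The conditioning is always possible. In the first round all policies qualify, and afterwards the policy drawn in the previous round does. We use Algorithm~\ref{alg} as follows.
\begin{itemize}
\item[(A)] Take $\tau=\lceil(d^2T/\log N)^{1/3}\rceil$ and $Q=4\tau^2$.
\item[(S)] Take $\tau=\lceil d\sqrt{T/\log N}\rceil$ and $Q=16\tau$. Precede each batch by a calibration batch of $\tau$ rounds played with the same $q$, and subtract its total feedback from $Y$.
\item[(O)] Take $\tau=d$ and $Q=9d^2$. Let three copies of the algorithm play batches in turn, and let $Y$ include the feedback of the following batch as well.
\end{itemize}

\begin{theorem}\label{thm:upper}
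In each of the three regimes, for every class of $N$ policies, this learner has $R_T\le C\R$.
\end{theorem}

We first analyze one batch and then the weight updates.

\begin{lemma}\label{lem:batch}
Condition on the history before a batch and on the contexts and loss functions of the batch. Let $L(b)=\sum_{t=1}^\tau l_t(u_t(b))$. Then for every $\pi$:
\begin{enumerate}
\item[(a)] $\E L(a)=\ip qL$.
\item[(b)] $\E H(\pi)=0$, $\ \E H(\pi)^2\le V(\pi)\le1/\eta$, and $\ip qV\le\tau M$.
\item[(c)] $\big|\E[H(\pi)L(a)]-(L(\pi)-\ip qL)\big|\le\eta\tau^2V(\pi)$. If $m=0$, the bound is $\eta\tau V(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $v_t(a)$ has the law of $v_t(\pi')$ for $\pi'\sim q$, as it does for $t=1$. By the sampling rule, $u_t(a)$ then has the law of $u_t(\pi')$, and so $v_{t+1}(a)$ has the law of $v_{t+1}(\pi')$. Induction proves (a), and shows that the two indicators in $h_t(\pi)$ have means $p_t(\pi)$ and $p_t^-(\pi)$.

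Given any past with $v_t(a)=v_t(\pi)$, the event $a_t=\pi_t$ has probability $p_t(\pi)/p_t^-(\pi)$. Hence the $h_t(\pi)$ are martingale differences with $\E h_t(\pi)^2=1/p_t(\pi)-1/p_t^-(\pi)$. This gives the claims about $H$. Each of the $\tau$ terms of $V$ is at most $1/(\eta\tau)$. Also, $\sum_\pi q(\pi)/p_t(\pi)$ is the number of distinct tuples $u_t(\pi)$, which is at most $M$. This proves (b).

The tuples $v_t(a)$ form a Markov chain. Let $\Phi_t(v)=\E[\sum_{s=t}^{\tau}l_s(u_s(a))\mid v_t(a)=v]$ and $\Phi_{\tau+1}=0$. Losses before round $t$ are uncorrelated with $h_t(\pi)$, so
\[\E[h_t(\pi)L(a)]=l_t(u_t(\pi))+\Phi_{t+1}(v_{t+1}(\pi))-\Phi_t(v_t(\pi)).\]
These terms sum to $L(\pi)-\E L(a)$. Each has absolute value at most $\tau$, and at most $1$ if $m=0$. The sum defining $H(\pi)$ omits at most $\eta\tau V(\pi)$ of them, which proves (c).
\end{proof}

\begin{lemma}\label{lem:weights}
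Let $3\eta Q\le1$, and consider at most $T/\tau$ updates, indexed by $j$. Let $\E_j$ denote expectation given the history before step $j$, and put $\bar V_j=\E_jV_j$. Suppose that this history determines a function $\Delta_j$ with $\ip{q_j}{\Delta_j}=0$ such that, for all $\pi$,
\begin{equation}\label{eq:conditions}
\big|\E_j[H_j(\pi)Y_j]-\Delta_j(\pi)\big|\le\eta Q\bar V_j(\pi)+\delta\sqrt{\bar V_j(\pi)},\qquad
\E_j[H_j(\pi)^2Y_j^2]\le Q\bar V_j(\pi).
\end{equation}
Then for all $\pi$,
\[-\E\sum_j\Delta_j(\pi)\le\left(23+\frac{T\delta^2}{2\tau Q\log N}\right)\sqrt{QMT\log N}.\]
\end{lemma}

\begin{proof}
Put $\beta=\eta^2Q$ and $\kappa=\delta^2/(4Q)$. We have $|z-\trunc_1(z)|\le z^2$ and $\eta\delta\sqrt{\bar V_j}\le\beta\bar V_j+\kappa$. Therefore, pointwise in $\pi$,
\[\big|\E_j\trunc_1(\eta H_jY_j)-\eta\Delta_j\big|\le3\beta\bar V_j+\kappa.\]
Lemma~\ref{lem:batch}(b) gives $0\le3\beta V_j\le1$ and $\ip{q_j}{\bar V_j}\le\tau M$. It follows that
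\[
\E_jg_j(\pi)\le\eta\Delta_j(\pi)+\kappa,\qquad
\E_j\ip{q_j}{g_j}\ge-6\beta\tau M-\kappa,\qquad
\E_j\ip{q_j}{g_j^2}\le8\beta\tau M.
\]
Now $g_j\ge-2$, and $e^{-z}\le1-z+2z^2$ for $z\ge-2$. Since the final weight of $\pi$ is at most $1$,
\[-\sum_jg_j(\pi)\le\log N+\sum_j\log\ip{q_j}{e^{-g_j}}\le\log N-\sum_j\ip{q_j}{g_j}+2\sum_j\ip{q_j}{g_j^2}.\]
Taking expectations gives $-\eta\,\E\sum_j\Delta_j(\pi)\le\log N+22\beta MT+2\kappa T/\tau$. Finally, $\beta MT=\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claim is trivial if $\R\ge T$. So we may assume $d\log N\le T$ in (A) and $d^2\log N\le T$ in (S). These give $\tau\ge d$ and $\tau\ge d^2$, respectively. In all three regimes $\sqrt{QMT\log N}=\mathcal O(\R)$. We may also assume $3\eta Q\le1$, since otherwise $\sqrt{QMT\log N}=\eta QMT>T/3$. At most $\min\{2\tau,T\}=\mathcal O(\R)$ final rounds belong to no completed update, and we ignore them. It remains to check \eqref{eq:conditions}.

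\emph{Regime (A).} Take $\Delta=L-\ip qL$. By \eqref{eq:boundary}, $|Y-L(a)|\le d$ and $0\le Y\le2\tau$. However the delay depends on the actions, $|\E[H(Y-L(a))]|\le d\sqrt V$. So Lemma~\ref{lem:batch} gives \eqref{eq:conditions} with $\delta=d$. The number $L(\pi)$ differs by at most $m$ from the loss of $\pi$ in this batch when $\pi$ is followed from the start of the game. Since $\tau^3\log N\ge d^2T$, Lemma~\ref{lem:weights} yields $R_T\le C\R+mT/\tau$. The last term is $\mathcal O(\R)$ because $m\le\sqrt M$ and $T/\tau\le\tau\sqrt{T\log N}$.

\emph{Regime (S).} Condition only on the history before the calibration batch, and take $\Delta=\E[L-\ip qL]$. The expected regret of the two batches against $\pi$ is $-2\Delta(\pi)$. Their $2\tau$ triples $(x_t,l_t,a_t)$ are i.i.d. Let $Y^*$ be the incurred loss of the main batch minus that of the calibration batch, so that $|Y-Y^*|\le2d$. The calibration loss is independent of $H(\pi)$, which has mean zero. Lemma~\ref{lem:batch} therefore gives the first condition with $\delta=2d$.

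For the second condition, write $H(\pi)=\sum_t\alpha_t$ and $Y^*=\sum_t\zeta_t$ as sums over the $2\tau$ rounds. The pairs $(\alpha_t,\zeta_t)$ are independent and centered, $|\zeta_t|\le1$, and $\alpha_t=0$ in the calibration batch. Expanding and using the Cauchy--Schwarz inequality,
\[\E[H(\pi)^2Y^{*2}]=\sum_{s,t}\E[\alpha_s^2\zeta_t^2]+2\sum_{s\ne t}\E[\alpha_s\zeta_s]\,\E[\alpha_t\zeta_t]\le4\tau\bar V(\pi).\]
Hence $\E[H^2Y^2]\le(8\tau+8d^2)\bar V\le Q\bar V$. Since $\tau^2\log N\ge d^2T$, Lemma~\ref{lem:weights} gives $R_T\le C\R$.

\emph{Regime (O).} The copy that plays batch $j+1$ was last updated at the end of batch $j-1$. So, given the history before batch $j$, all actions in batches $j$ and $j+1$ are independent. The total $Y\le3d$ contains the whole loss $L(a)$ of batch $j$. Because the delay is oblivious, the rest of $Y$ is independent of the actions in batch $j$. Thus $\E[HY]=\E[HL(a)]$, and \eqref{eq:conditions} holds with $\Delta=L-\ip qL$ and $\delta=0$. Apply Lemma~\ref{lem:weights} to each copy.
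\end{proof}

As with the wrapper of \cite{WSZ22}, the optimal exponent in (A) does not require knowledge of $d$.

\begin{corollary}
In regime (A), the choice $\tau=\lceil(T/\log N)^{1/3}\rceil$, $Q=4\tau^2$ gives $R_T\le Cd^2M^{1/2}T^{5/6}(\log N)^{1/6}$ for all $d$ simultaneously.
\end{corollary}

\begin{proof}
If $d>\tau$, the bound is trivial. Otherwise the proof above applies, and the leading factor in Lemma~\ref{lem:weights} is at most $23+d^2$.
\end{proof}

\section{Lower Bound}

We prove two lower bounds, both with i.i.d.\ contexts. The first completes Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\Pi$ be the class of Example~\ref{ex:experts} with $N\ge T^2$. In each of the three regimes, every learner has, on some instance,
\[R_T\ge\frac c{m+1}\min\{\R,\ T/\log^3T\}.\]
\end{theorem}

The second loses logarithmic factors, but applies to a given class of any size.

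\begin{definition}
Policies $\pi_1,\dots,\pi_n$ are \emph{uncorrelated} if there is a context distribution under which $\P(\pi_i(x)=\pi_j(x))\le\frac1K+\frac1{2n}$ for all $i\ne j$.
\end{definition}

For two arms, the largest such $n$ is a one-sided version of the statistical query dimension \cite{BFJKMR94}.

\begin{theorem}\label{thm:class}
Suppose $\Pi$ contains $n\ge2$ uncorrelated policies. Every learner has, on some instance,
\begin{align*}
R_T&=\tilde\Omega\big(\min\{T,\ (dn)^{1/3}T^{2/3},\ d^{2/3}M^{1/2}T^{5/6}\}\big)&&\text{in regime (A)},\\
R_T&=\tilde\Omega\big(\min\{T,\ \sqrt{nT},\ (dK)^{1/2}T^{3/4}\}\big)&&\text{in regime (S)}.
\end{align*}
\end{theorem}

The $K$ constant policies are uncorrelated, so the $\tilde\Omega(K^{1/3}T^{2/3})$ bound of \cite{WSZ22} is a special case. Parity functions are also uncorrelated. Hence the exponents $5/6$ and $3/4$ already occur with two arms, $d=2$, no memory, and contexts of $\lceil\log_2T\rceil$ bits.

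The idea is as follows. Following a hidden policy lowers the loss by $\epsilon$. The learner's chance agreements with that policy change its total loss over $w$ rounds by about $\epsilon\sqrt{w/M}$. If this is less than $d$, the adversary can hold the change back and release it evenly over the next $w$ rounds. The feedback then moves by only $d/w$ per round. Against independent noise, this reveals about $(d/w)^2$ nats per round. Against noise that is constant for $w$ rounds, it reveals that much only once every $w$ rounds. The learner needs about $\log N$ nats, and this determines $w$ and $\epsilon$.

Two difficulties remain. The learner knows the policies, so its agreements need not behave like chance; Section~\ref{sec:tools} handles this. Also, the delay constraint must hold even during unusual runs of agreements; Section~\ref{sec:delay} handles this. Throughout, $\lambda=\log T$. By conditioning on its random bits, we take the learner to be deterministic.

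\subsection{Information Theoretic Tools}\label{sec:tools}

We write $\MI$ for mutual information and $\KL$ for Kullback--Leibler divergence. We use data processing, the chain rule, and Pinsker's bound $\sqrt{\KL/2}$ on total variation. We also use the following consequence of Freedman's inequality \cite{Fre75}. If $S$ is a sum of martingale differences bounded by $b$ in absolute value, and $\langle S\rangle$ is the sum of their conditional variances, then
\begin{equation}\label{eq:freedman}
\P\big(|S|\ge z,\ \langle S\rangle\le v\big)\le2\exp\left(-\min\left\{\frac{z^2}{4v},\frac z{2b}\right\}\right).
\end{equation}

The next lemma provides bounded noise that hides small shifts. It is proved in the Appendix.

\begin{lemma}\label{lem:noise}
Let $(U_\alpha)$ be at most $2T$ independent variables with density $\varphi(u)=\frac32(1-|u|)^2$ on $[-1,1]$. Let $\rho_\alpha$ be functions of a random variable $e$ that is independent of $(U_\alpha)$, with $|\rho_\alpha|\le1/\lambda$. Then
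\[\MI\big(e;(U_\alpha+\rho_\alpha)_\alpha\big)\le44\sum_\alpha\E\rho_\alpha^2+8.\]
\end{lemma}

The following lemma removes the learner from the analysis. It says that if the feedback would reveal little about purely random agreements, then no learner does much better than random agreement.

\begin{lemma}\label{lem:cover}
Let $x_1,\dots,x_T$ be uniform on $[K]^N$, let $Z$ be uniform on $[N]$, and let $U$ be a random vector, all independent. Put $e_t=\ind[a_t=x_t(Z)]$, and suppose that the feedback is $l_t^o=F_t(e_1,\dots,e_t,U)$ for fixed functions $F_t$. Let $e^*$ consist of $T$ independent Bernoulli$(1/K)$ variables, independent of $U$, and let $y^*=F(e^*,U)$ be the feedback sequence they would produce. Then for every learner, every $\mathcal E\subseteq\{0,1\}^T$ and every $\Lambda>1$,
\[\P(e\in\mathcal E)\ge\P(e^*\in\mathcal E)-\frac{\MI(e^*;y^*)+1}{\log\Lambda}-\Lambda\sqrt{\frac{T\log K}{2N}}.\]
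\end{lemma}

\begin{proof}
Let $\nu$ be the law of $y^*$. For $b\in\{0,1\}^T$, let $f(b,\cdot)$ be the density of $F(b,U)$ with respect to $\nu$. It exists because $\P(e^*=b)>0$. Let $A(x,y)$ be the action sequence of the learner on contexts $x$ and feedback $y$. For $a\in[K]^T$, let $e(a,i)=(\ind[a_t=x_t(i)])_{t\le T}$.

Fix $x$ and $Z=i$. Action $t$ depends only on earlier feedback, and feedback $t$ depends only on $U$ and the actions up to $t$. By induction on $t$, the learner plays $a$ if and only if $A(x,F(e(a,i),U))=a$. Summing over $a$ gives
\[\P(e\in\mathcal E\mid x,Z=i)=\int\ind\big[e(A(x,y),i)\in\mathcal E\big]\,f\big(e(A(x,y),i),y\big)\,d\nu(y).\]
Define $G(b,y)=f(b,y)\,\ind[b\in\mathcal E,\ f(b,y)\le\Lambda]$. The sequence $A(x,y)$ does not depend on $i$, so
\[\P(e\in\mathcal E)\ge\int\E_x\left[\min_{a\in[K]^T}\frac1N\sum_{i=1}^NG(e(a,i),y)\right]d\nu(y).\]
For fixed $a$, the vectors $e(a,1),\dots,e(a,N)$ are independent copies of $e^*$. Also $0\le G\le\Lambda$. By Hoeffding's lemma and the maximal inequality for $K^T$ sub-Gaussian variables, the integrand is at least $\E G(e^*,y)-\Lambda\sqrt{T\log K/(2N)}$. Moreover,
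\[\int\E G(e^*,y)\,d\nu(y)=\P\big(e^*\in\mathcal E,\ f(e^*,y^*)\le\Lambda\big).\]
The variable $\log f(e^*,y^*)$ has mean $\MI(e^*;y^*)$. Its negative part has mean at most $1$, since $z\log(1/z)\le1$. Markov's inequality for its positive part finishes the proof.
\end{proof}

\subsection{Construction of Loss Sequence}

Draw the contexts independently, and let $\pi_Z$ be a uniformly random hidden policy. For Theorem~\ref{thm:lower}, the contexts are uniform on $[K]^N$ and $Z\in[N]$. For Theorem~\ref{thm:class}, they follow the distribution under which $\pi_1,\dots,\pi_n$ are uncorrelated, and $Z\in[n]$.

Put $e_t=\ind[a_t=\pi_Z(x_t)]$. Call $t$ a \emph{scoring round} if $m+1$ divides $t$. There are $T'=\lfloor T/(m+1)\rfloor$ scoring rounds. A scoring round is a \emph{hit} if $e_{t-m}=\dots=e_t=1$. Fix $0<\epsilon\le c_0\lambda^{-3}$, where $c_0$ is a small absolute constant, and define
\[
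l_t=\tfrac12+W_t+\xi_t,\qquad
\xi_t=\begin{cases}\epsilon\,(1/M-\ind[t\text{ is a hit}])&\text{in scoring rounds},\\0&\text{otherwise.}\end{cases}
\]
The noise $W_t$ does not depend on the actions. It is built from independent variables $U_\alpha$ with density $\varphi$.

In regimes (S) and (A) we fix a window $w=2^J$ with $2\le w\le T^2$, so that $J\le3\lambda$. The \emph{blocks of level $k$} are the intervals $\{(i-1)2^k+1,\dots,i2^k\}$ for $i\ge1$. The noise is as follows.
\begin{itemize}
\item[(O)] $W_t=U_{\lceil t/d\rceil}/8$.
\item[(S)] $W_t=U_t/8$.
\item[(A)] $W_t=\sum_{k=1}^J\sigma_kU_{k,\lceil t/2^k\rceil}$, where $\sigma_k=1/(16(J-k+1)^2)$.
\end{itemize}
In each case there are at most $2T$ noise variables and $|W_t|\le1/8$. Hence $l_t\in[1/4,3/4]$. Given the contexts, $Z$ and the noise, $l_t$ is a fixed function of $a_{t-m},\dots,a_t$. In (S), the pairs $(x_t,l_t)$ are i.i.d.\ given $Z$. It therefore suffices to bound the average regret against $\pi_Z$, which is
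\begin{equation}\label{eq:regret}
\epsilon\cdot\E[T'-\text{number of hits}].
\end{equation}

\subsection{Construction of Delay Adversary}\label{sec:delay}

In regime (O), the entire loss of round $t$ is delivered in round $d\lceil t/d\rceil$. The rest of this subsection concerns (S) and (A). We first show that the adversary can maintain any bounded, slowly changing backlog, although it must commit to each split at once.

\begin{lemma}\label{lem:backlog}
Suppose all losses are at least $1/4$. Let $B_t$ be determined by the history up to $a_t$, with $B_t=0$ for $t\le0$, $\ 0\le B_t\le(d-1)/8$ and $|B_t-B_{t-1}|\le1/8$. Then a non-oblivious delay adversary can produce the feedback $l_t^o=l_t+B_{t-1}-B_t$.
\end{lemma}

\begin{proof}
Schedule the backlog for delivery at rate $1/8$. That is, for $s\ge1$ let
\[b_t(s)=\min\big\{1/8,\ \max\{0,B_t-(s-1)/8\}\big\}.\]
Then $\sum_sb_t(s)=B_t$, and $b_t(s)=0$ for $s\ge d$. For $1\le s\le d-1$, set $l_t^{(s)}=b_t(s)-b_{t-1}(s+1)$. This is nonnegative because $B_t\ge B_{t-1}-1/8$. These parts sum to $B_t-B_{t-1}+b_{t-1}(1)\le1/4$, so the remainder $l_t^{(0)}$ is nonnegative too. Finally, $\sum_{s=1}^{d-1}l_{t-s}^{(s)}$ telescopes to $b_{t-1}(1)$, which gives the stated feedback.
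\end{proof}

We use the backlog to replace the signal $\xi_t$ by a slowly varying signal $r_t$. Each block passes its accumulated signal to its parent block, up to a capacity. Any excess is released over the next block of the same length. Put
\[D=\frac{d-1}{16},\qquad D_k=\frac D{8(J-k)^2}\quad(0\le k<J),\qquad D_J=0.\]
For a block $I$ of level $k$, with halves $I',I''$ when $k\ge1$, define
\[S_I=\sum_{t\in I}\xi_t,\qquad X_I=\trunc_{D_k}(S_I),\qquad E_I=X_{I'}+X_{I''}-X_I.\]
For $1\le k\le J$, let $r_{t,k}=E_I/2^k$, where $I$ is the level $k$ block just before the one containing $t$. If there is no such block, let $r_{t,k}=0$. Finally, put $r_t=\sum_{k=1}^Jr_{t,k}$. Note that $r_{t,k}$ is constant on each block of level $k$ and is determined before that block starts.

Say that a block $I$ of level $k<J$ \emph{overflows} if $|S_I|>D_k$.

\begin{lemma}\label{lem:smooth}
For every action sequence:
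\begin{enumerate}
\item[(a)] $|r_{t,k}|\le\min\{2\epsilon,D/2^k\}$.
\item[(b)] If $I$ has level $1\le k<J$ and none of $I,I',I''$ overflows, then $E_I=0$.
\item[(c)] $\big|\sum_{s\le t}(\xi_s-r_s)\big|\le D$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|X_I|\le\min\{\epsilon|I|,D/8\}$, and (b) from $S_I=S_{I'}+S_{I''}$.

For (c), let $\Sigma_k$ be the sum of $X_I$ over the level $k$ blocks contained in $[1,t]$. Since $\epsilon\le D_0$, we have $\Sigma_0=\sum_{s\le t}\xi_s$. Also $\Sigma_J=0$. The sum of $E_I$ over the level $k$ blocks in $[1,t]$ equals $\Sigma_{k-1}-\Sigma_k$, up to one unpaired term of size at most $D_{k-1}$. All these $E_I$ have been released by time $t$, except possibly for the last, which has size at most $2D_{k-1}+D_k$. Thus
\[\Big|\Sigma_{k-1}-\Sigma_k-\sum_{s\le t}r_{s,k}\Big|\le3D_{k-1}+D_k.\]
Summing over $k$ gives the bound $4\sum_kD_k\le D\pi^2/12<D$.
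\end{proof}

Let $o_t=\min\{t/16,D\}$ and $B_t=o_t+\sum_{s\le t}(\xi_s-r_s)$. Since $|\xi_t-r_t|\le(2J+1)\epsilon\le1/16$, Lemma~\ref{lem:smooth}(c) shows that $0\le B_t\le2D$ and $|B_t-B_{t-1}|\le1/8$. By Lemma~\ref{lem:backlog}, the adversary can produce
\[l_t^o=\tfrac12-(o_t-o_{t-1})+W_t+r_t.\]
So the feedback is a fixed function of the shifted noise variables $U_\alpha+\rho_\alpha$, where
\begin{equation}\label{eq:shifts}
\rho_t=8r_t\quad\text{in (S)},\qquad\qquad\rho_{k,\lceil t/2^k\rceil}=r_{t,k}/\sigma_k\quad\text{in (A)}.
\end{equation}
The shifts depend only on earlier values of $e$. By Lemma~\ref{lem:smooth}(a), they are at most $32J^2\epsilon\le1/\lambda$ in absolute value.

\subsection{Proof of Theorem~\ref{thm:lower}}

Our construction has the form required by Lemma~\ref{lem:cover}. We claim that it is enough to ensure
\begin{equation}\label{eq:goal}
\MI(e^*;y^*)\le\tfrac1{100}\log N.
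\end{equation}
Let $\mathcal E$ be the event that there are at most $3T'/4$ hits. Under $e^*$, a scoring round is a hit with probability $1/M\le1/2$, so $\P(e^*\in\mathcal E)\ge1/3$ by Markov's inequality. Take $\Lambda=N^{1/8}$. Since $N\ge T^2$ and $K\le T$, the last term in Lemma~\ref{lem:cover} is at most $T^{-1/4}\sqrt\lambda$. So \eqref{eq:goal} gives $\P(e\in\mathcal E)\ge1/5$ for large $T$. By \eqref{eq:regret}, the regret is then at least $\epsilon T'/20$.

From now on, all quantities are computed from $e^*$. The $\xi_t$ are then independent and centered, with $|\xi_t|\le\epsilon$ and variance at most $\epsilon^2/M$.

\emph{Regime (O).} An interval $I$ of $d$ rounds with common noise $U$ delivers $d/2+d(U+\rho)/8$, where $\rho=\frac8d\sum_{t\in I}\xi_t$. We have $|\rho|\le8\epsilon\le1/\lambda$ and $\E\rho^2\le64\epsilon^2/(Kd)$. Lemma~\ref{lem:noise} bounds the information by $CT\epsilon^2/(Kd^2)+8$. Thus \eqref{eq:goal} holds for $\epsilon=c_0\min\{d\sqrt{K\log N/T},\lambda^{-3}\}$, as required.

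\emph{Regimes (S) and (A).} Take
\[\epsilon=c_0\min\big\{D\sqrt{M/w},\ \lambda^{-3}\big\}.\]
For a block of level $k=J-j$ with $j\ge1$, the variance of $S_I$ is at most $c_0^2D^22^{-j}$. By \eqref{eq:freedman} and $D\ge1/16$, the block overflows with probability at most
\[2\exp\left(-\min\left\{\frac{2^j}{256c_0^2j^4},\ \frac{\lambda^3}{256c_0j^2}\right\}\right)\le2\cdot16^{-j}.\]
The last inequality uses $j\le3\lambda$ and that $c_0$ is small. Lemma~\ref{lem:smooth}(a,b) now gives
\begin{equation}\label{eq:release}
\E\,r_{t,J-j}^2\le6\cdot16^{-j}\left(\frac{2^jD}w\right)^2=6\cdot4^{-j}\,\frac{D^2}{w^2}.
\end{equation}
This also holds for $j=0$, by Lemma~\ref{lem:smooth}(a) alone.

In (S), the triangle inequality in $L^2$ and \eqref{eq:release} give $\E r_t^2\le24D^2/w^2$. By \eqref{eq:shifts} and Lemma~\ref{lem:noise},
\[\MI(e^*;y^*)\le C\,\frac{TD^2}{w^2}+8.\]
In (A), at most $2^jT/w$ blocks of level $J-j$ have a nonzero shift. Therefore
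\[\MI(e^*;y^*)\le C\sum_{j\ge0}\frac{2^jT}w\,(j+1)^4\,4^{-j}\frac{D^2}{w^2}+8\le C'\,\frac{TD^2}{w^3}+8.\]
Let $w_0=d\sqrt{T/\log N}$ in (S), and $w_0=(d^2T/\log N)^{1/3}$ in (A). Let $w$ be the least power of two that is at least $\max\{2,C_1w_0\}$, for a large constant $C_1$. For large $T$, we have $w\le T^2$ and \eqref{eq:goal} holds. If $w=2$, then $\epsilon=c_0\lambda^{-3}$. Otherwise $w\le2C_1w_0$, so $TD\sqrt{M/w}\ge c\R$. In both cases $\epsilon T\ge c\min\{\R,T\lambda^{-3}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

We use the same construction with different parameters. Let $w$ be the least power of two that is at least $\lambda^3w_1$, and let $\epsilon=\lambda^{-5}\min\{1,D\sqrt{M/w},\epsilon_1\}$, where
\[(w_1,\epsilon_1)=\big((d^2T)^{1/3},\,(Dn/T)^{1/3}\big)\ \text{ in (A)},\qquad(w_1,\epsilon_1)=\big(d\sqrt T,\,\sqrt{n/T}\big)\ \text{ in (S)}.\]
Let each $U_\alpha$ now be $\trunc_1$ of a Gaussian with mean $0$ and variance $\lambda^{-2}$.

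Let $\P^i$ be the joint law of the contexts and shifted noise variables when $Z=i$ and the Gaussians are not truncated. With probability $1-o(1)$ no truncation occurs, so this changes the law of the play by $o(1)$ in total variation. Let $\P^0$ be the corresponding law with all shifts equal to zero, and $\E_0$ its expectation. A superscript $i$ marks a quantity computed as if $Z=i$. Each shift is determined before its noise variable is first used. So the chain rule gives
\begin{equation}\label{eq:chain}
\KL(\P^0\|\P^i)=\frac{\lambda^2}2\sum_\alpha\E_0(\rho_\alpha^i)^2.
\end{equation}

\emph{The learner can favor only a few policies at a time.} Work under $\P^0$ and condition on all the noise, which is independent of the contexts. For a scoring round $t$, let $1/M+\mu_t^i$ be the probability of a hit for $\pi_i$, given the contexts before round $t-m$. Put $\mu_t^i=0$ in other rounds. We claim that
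\begin{equation}\label{eq:bessel}
\sum_{i=1}^n(\mu_t^i)^2\le4.
\end{equation}
Consider functions of $m+1$ contexts $\mathbf x$ and $m+1$ arms $\mathbf a$, with inner product $\E_{\mathbf x}\sum_{\mathbf a}$. Let $\phi_i=\ind[\mathbf a=\pi_i(\mathbf x)]-1/M$. Then $\mu_t^i$ is the inner product of $\phi_i$ with the unit vector $\ind[\text{the learner answers }\mathbf x\text{ with }\mathbf a]$. It therefore suffices to show that the Gram matrix $\Gamma$ of the $\phi_i$ has norm at most $4$. Its diagonal entries are at most $1$. For $i\ne j$,
\[\Gamma_{ij}=\P(\pi_i(x)=\pi_j(x))^{m+1}-\frac1M\le\frac{(m+1)(3/4)^m}{2n}\le\frac1n.\]
Let $|z|$ be the entrywise absolute value of a vector $z$. Since $\Gamma$ is positive semidefinite and $z_iz_j+|z_iz_j|\ge0$,
\[z^\top\Gamma z\le z^\top\Gamma z+|z|^\top\Gamma|z|\le2\|z\|_2^2+\frac2n\|z\|_1^2\le4\|z\|_2^2.\]
This proves \eqref{eq:bessel}.

\emph{Few policies cause overflows.} For a block $I$ of level $k<J$, call $i$ \emph{heavy} if $\epsilon\sum_{t\in I}|\mu_t^i|>D_k/2$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, at most $16\epsilon^24^k/D_k^2$ indices are heavy. None is heavy if $\epsilon2^k\le D_k/2$.

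If $i$ is not heavy and $I$ overflows, then the martingale sum $S_I^i+\epsilon\sum_{t\in I}\mu_t^i$ exceeds $D_k/2$ in absolute value, while its conditional variances sum to at most $\epsilon^22^k/M+\epsilon D_k/2$. Since $D_k\ge D/(72\lambda^2)$, inequality \eqref{eq:freedman} and the choice of $\epsilon$ bound the probability of this event by $2e^{-c\lambda^2}$. Lemma~\ref{lem:smooth}(a,b) therefore gives, for $1\le k<J$,
\[\frac1n\sum_i\E_0(r_{t,k}^i)^2\le\frac{C\lambda^4\epsilon^2}n\,\ind\left[2^k\ge\frac D{144\lambda^2\epsilon}\right]+Ce^{-c\lambda^2}.\]
At the top level, $(r_{t,J}^i)^2\le D^2/w^2$.

\emph{The hidden policy is not detected.} Substitute these bounds in \eqref{eq:chain}, using \eqref{eq:shifts}. In (A), we have $\sigma_k^{-2}\le C\lambda^4$, and level $k$ has at most $T/2^k$ nonzero shifts. In (S), we have $r_t^2\le J\sum_kr_{t,k}^2$. Thus
\[
\frac1n\sum_i\KL(\P^0\|\P^i)\le o(1)+
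\begin{cases}
C\lambda^6\,TD^2/w^3+C\lambda^{12}\,T\epsilon^3/(Dn)&\text{in (A)},\\
C\lambda^3\,TD^2/w^2+C\lambda^8\,T\epsilon^2/n&\text{in (S)}.
\end{cases}
\]
Both expressions are $o(1)$ by the choice of $w$ and $\epsilon$. By Pinsker's inequality, the average total variation between $\P^0$ and $\P^i$ is $o(1)$.

Finally, let $\theta_a(x)$ be the fraction of the $n$ policies that recommend arm $a$ at $x$. Under $\P^0$, the probability of a hit in a scoring round, averaged over $i$, is at most
\[\E\max_a\theta_a(x)\le\Big(\E\sum_a\theta_a(x)^2\Big)^{1/2}\le\Big(\frac1n+\Big(1-\frac1n\Big)\frac34\Big)^{1/2}\le\sqrt{7/8}<0.94.\]
So the expected number of hits in the actual game is at most $0.95T'$ for large $T$. By \eqref{eq:regret}, the regret is at least $\epsilon T'/20$. Since $m+1\le\log_2T$, the theorem follows. \qed

\medskip
We can now drop the restriction on $N$ in Theorem~\ref{thm:main} for non-oblivious delay, at the cost of logarithmic factors.

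\begin{corollary}\label{cor:allN}
For every $N\ge2$, in regime (A),
\[R_T^*=\tilde\Theta\Big(\min\big\{T,\ (dN)^{1/3}T^{2/3},\ d^{2/3}K^{(m+1)/2}T^{5/6}(\log N)^{1/6}\big\}\Big).\]
In regime (S) with constant $d$,
\[R_T^*=\tilde\Theta\Big(\min\big\{T,\ \sqrt{NT},\ K^{1/2}T^{3/4}(\log N)^{1/4}\big\}\Big).\]
\end{corollary}

\begin{proof}
The $N$ policies of Example~\ref{ex:experts} are uncorrelated. The lower bounds follow from Theorem~\ref{thm:class} if $N<T^2$, and from Theorem~\ref{thm:lower} otherwise.

Theorem~\ref{thm:upper} gives the last term of each upper bound. For the middle terms, assume $N\le T$ and treat policies as arms. In (A), the wrapper of \cite[Theorem 2]{WSZ22} applied to EXP3 with batch size $\tau>\max\{d,m\}$ has policy regret $\mathcal O(\sqrt{\tau NT\log N}+(d+m)T/\tau+\tau)$. Optimize $\tau$ and use $m\le\log_2T$.

In (S), use successive elimination. In phase $j$, follow each surviving policy for $2^j$ consecutive rounds. By \eqref{eq:boundary} and Hoeffding's inequality, with probability $1-\mathcal O(1/T)$ all these feedback averages are within $\gamma_j=\sqrt{2\lambda/2^j}+d/2^j$ of the mean losses. Discard a policy when its average exceeds the smallest by more than $2\gamma_j$. The best policy survives, and all survivors have gap at most $4\gamma_j$. Summing over phases gives regret $\mathcal O(\sqrt{NT\lambda}+dN\lambda)$.
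\end{proof}

\section{Conclusion}

Large policy classes can be learned from composite anonymous feedback, even when the losses have bounded memory. The optimal exponent of $T$ is $1/2$ under oblivious delay. Under non-oblivious delay it is $3/4$ for stochastic losses and $5/6$ for adversarial losses, although the corresponding exponents without contexts are $1/2$ and $2/3$.

Some questions remain open. Our algorithm enumerates the policies, and we have not obtained these rates with an optimization oracle. Theorem~\ref{thm:main} leaves a factor of $m+1$, and Corollary~\ref{cor:allN} does not settle the dependence on $d$ for small stochastic classes. Finally, our bounds do not determine the exponent for classes with few uncorrelated policies, such as linear thresholds in a fixed dimension.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:noise}}

Extend $\varphi$ by zero outside $[-1,1]$. Let $\varphi_\rho(u)=\varphi(u-\rho)$, and define the reference density
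\[\psi=\frac{\varphi+T^{-1}\ind_{[-2,2]}}{1+4/T}.\]
Mutual information is at most the average divergence of the conditional output law from any fixed law. Given $e$, the outputs are independent. So the information is at most $\sum_\alpha\E\,\KL(\varphi_{\rho_\alpha}\|\psi)$, and it suffices to prove
\[\KL(\varphi_\rho\|\psi)\le44\rho^2+4/T\qquad\text{for }|\rho|\le1/\lambda.\]
We start from
\[\KL(\varphi_\rho\|\psi)\le\frac4T+\int\varphi_\rho\log\frac{\varphi_\rho}{\varphi+1/T}.\]
A variable $U$ with density $\varphi$ satisfies $\P(|U|>1-s)=s^3$ for $s\in[0,1]$. We split the integral using the set $\Omega=\{u:|u|<1-|\rho|\}$.

On $\Omega$ we have $|\sqrt{\varphi_\rho}-\sqrt\varphi|\le\sqrt{3/2}\,|\rho|\le\sqrt\varphi$, and hence $(\varphi_\rho-\varphi)^2/\varphi\le\frac{27}2\rho^2$. Using $\log z\le z-1$,
\[\int_\Omega\varphi_\rho\log\frac{\varphi_\rho}\varphi\le\int_\Omega(\varphi_\rho-\varphi)+\int_\Omega\frac{(\varphi_\rho-\varphi)^2}\varphi\le|\rho|^3+27\rho^2\le28\rho^2.\]
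Outside $\Omega$, the density $\varphi_\rho$ has mass at most $\P(|U|\ge1-2|\rho|)=8|\rho|^3$, and the logarithm is at most $\log(3T/2)\le2\lambda$. This part contributes at most $16\lambda|\rho|^3\le16\rho^2$. Adding the two parts proves the lemma. \qed

\end{document}
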